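# The Exponential Cost of Locating Causal Mechanism Shifts among Nonlinear Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In nonlinear additive noise models (ANMs) with Gaussian noise, the causal mechanisms that differ between datasets can be identified without faithfulness and without sparsity of the graphs (Chen, Bello, Aragam and Ravikumar, 2023). We determine how many samples this takes when a bounded number of simple mechanisms change and all other mechanisms are arbitrary. Suppose that there are $d$ variables, that every noise has standard deviation at least $\sigma$, and that the noises of the shifted variables have standard deviation at most $\kappa\sigma\le 1$. Then the minimax sample size is
$$\exp\!\big(\Theta(\sigma^{-2}\log^2(e\kappa))\big)\,\log d .$$
Exponential dependence on $\sigma^{-2}$ occurs even when all noise variances are equal and the only change is the sign of one edge. When all mechanisms have polynomially bounded derivatives and all noise variances are of order $1/d$, locating three shifts still requires $e^{\Omega(d)}$ samples. The matching upper bound uses only marginals of bounded dimension.

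## 1 Introduction

When one causal system is observed in several environments, a natural first question is which mechanisms differ between them. The system may be large and complicated while the changes are few and simple. This motivates *direct* methods, which look for the changes without reconstructing the system. For linear models, such methods can have sample complexity governed by the sparsity of the difference [4].

Chen et al. [1] brought this program to nonlinear Gaussian ANMs. Their method, iSCAN, reads the shifted variables off the score Jacobians of the individual and pooled distributions. It needs neither faithfulness nor restrictions on the graphs. Its guarantee is asymptotic, and they leave open both the required sample size and the extension to other model families.

We ask how good a finite-sample version of their result can be. We give the statistician a bounded number of shifted nodes, each with boundedly many parents, a smooth mechanism and curvature of constant order. The invariant mechanisms are left unrestricted. There is then a sample size that works for all invariant mechanisms at once, but it is necessarily exponential in the inverse noise variance.

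**Contributions.**

- We show that locating *one* shifted node with *one* parent requires $e^{\Omega(1/\sigma^2)}\log d$ samples, even if every noise variance equals $\sigma^2$ (Theorem 2).
- We construct three shifts whose effects on one variable cancel in the density ratio. They raise the exponent by a factor $\log^2\kappa$ (Theorem 3). They also show that identifiability fails if the ANM assumption is imposed only on the shifted nodes (Proposition 1).
- We prove an $e^{\Omega(d)}$ lower bound for dense graphs whose mechanisms have polynomially bounded derivatives (Theorem 4).
- We give an estimator that matches these bounds up to the constant in the exponent (Theorem 5).

The ANMs used in Theorems 2–4 satisfy the assumptions of [1], so their shifted nodes are identifiable. The lower bounds apply to every estimator, including iSCAN with any method of score estimation.

## 2 Preliminaries and Background

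We write $[d]=\{1,\dots,d\}$, $\varphi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density, and $\varphi=\varphi_1$. The symbols $N,N_j,\dots$ denote independent standard normal variables. For two laws on $\mathbb R^m$, $\|P-Q\|_\square$ is the supremum of $|P(E)-Q(E)|$ over axis-parallel boxes $E$.

### 2.1 Models for several environments

**Definition 1 (Model).** A model $\mathcal M$ consists of $H$ Gaussian ANMs
$$X_j=f_j^h(\mathrm{PA}_j^h)+\sigma_j^hN_j,\qquad j\in[d],\ h\in[H],$$
with measurable $f_j^h$, whose graphs share an unknown topological order. The law in environment $h$ is $P^h$, and its marginal on $T\subseteq[d]$ is $P^h_T$.

The environments of [1] share an order because their graphs are subgraphs of one DAG.

**Definition 2 (Shifted node).** Node $j$ is *shifted* if its conditional law given its parents differs between two environments, and *invariant* otherwise. We write $S=S(\mathcal M)$ for the set of shifted nodes, and $\bar S$ for the set of shifted nodes together with their parents.

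**Problem setting.** We observe $n$ independent samples from each environment. For a class $\mathcal C$ of models, $n^*(\mathcal C)$ is the least $n$ for which some estimator returns $S(\mathcal M)$ with probability at least $2/3$ under every $\mathcal M\in\mathcal C$.

### 2.2 Related Work

The closest work is [1]. Direct methods for linear models appear in [3, 4], and [2] treats linear latent models. We know of no earlier minimax bounds for the nonlinear problem.

**Sample complexity.** Zhu et al. [6] bound the error of the SCORE ordering method [5] under a curvature margin, given a sufficiently accurate score estimate. We borrow their margin, up to normalization, and impose it only on shifted nodes. Gao et al. [9] obtain optimal rates for linear Gaussian DAGs. Gangrade et al. [8] show that detecting a sparse change in an undirected model can be as hard as learning its structure. In our examples, detecting a change is easy and the difficulty lies in attributing it.

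**Unknown intervention targets.** Squires et al. [7] assume that no conditional law of an intervened variable is invariant, and give an example in which identifiability fails without this assumption. Proposition 1 shows that the failure persists when every shifted mechanism is a nonlinear Gaussian ANM.

**Techniques.** Hiding randomness in an unknown function is a standard lower-bound device; see [12, 13]. Approximation of smooth and analytic densities by Gaussian mixtures is studied in [11, 10]. We need a positive mixing measure and a uniform *relative* error, which we obtain from contours through saddle points in the spirit of [15]. Our use of Hermite polynomials to estimate powers of a Gaussian mean follows functional estimation [14].

## 3 Lower Bounds for Locating Mechanism Shifts

Fix $H\ge2$, $k\ge3$ and $L\ge200$. Throughout, $c,C,\sigma_0$ are positive constants that depend only on $(H,k,L)$, and $c,C$ may change from line to line. Let $1\le\kappa\le1/\sigma$ and $\lambda=\log(e\kappa)$.

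**Assumption 1 (Noise levels).** For all $j,h$ we have $\sigma_j^h\ge\sigma$. For $j\in S$ we also have $\sigma_j^h\le\kappa\sigma$.

**Assumption 2 (Simple shifts).** We have $|\bar S|\le k$, and $\mathbb E_{P^h}X_i^2\le L$ for all $i\in\bar S$ and all $h$. For $j\in S$, each $f_j^h$ is $C^3$. Its value at $0$ and all its partial derivatives of orders one to three are bounded by $L$ in absolute value.

**Assumption 3 (Margins).** For each $j\in S$:

(a) $\mathbb E_{P^h}(\partial_u^2f_j^h)^2\ge1/L$ for all $h$ and all $u\in\mathrm{PA}_j^h$;

(b) for some $h,h'$, we have $P^h\big(|f_j^h-f_j^{h'}|+|\sigma_j^h-\sigma_j^{h'}|\ge\sigma/L\big)\ge1/L$.

Let $\mathcal C(d,\sigma,\kappa)$ be the class of models that satisfy Assumptions 1–3.

**Theorem 1.** *For all $d\ge5$, $\sigma\le\sigma_0$ and $1\le\kappa\le1/\sigma$,*
$$e^{c\lambda^2/\sigma^2}\log d\ \le\ n^*\big(\mathcal C(d,\sigma,\kappa)\big)\ \le\ e^{C\lambda^2/\sigma^2}\log d .$$

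The lower bound follows from Theorem 2 when $\kappa<2$ and from Theorem 3 when $\kappa\ge2$. The upper bound is Theorem 5. We assume $d\ge5$ and $\sigma\le\sigma_0$ from now on, and give the proofs in Appendix A.

Call a model *regular* if all environments have the same graph and every mechanism is infinitely differentiable and not affine in any of its parents. Regular models satisfy the assumptions of [1].

We describe the examples through an auxiliary notion.

**Definition 3 (Relaxed model).** In a relaxed model, each invariant non-root node is generated as $X_j=\Xi_j+\sigma N_j$. Here $\Xi_j$ is drawn from an atomless law that depends measurably on the parents and does not depend on the environment.

At any finite sample size, a regular ANM with random mechanisms can imitate a relaxed model (Lemma 2).

### 3.1 One shift with equal noise variances

Let $A\sim\mathcal N(1,4\sigma^2)$ and $B=\frac14\sin A+\sigma N$. Let $q_b$ be the conditional density of $A$ given $B=b$. For typical $b$, we will approximate $q_b$ to exponential accuracy by a mixture $\tilde q_b$ of translates of $\varphi_\sigma$.

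Put $p=\lfloor(d-1)/2\rfloor$. The variables are $Y_1,\dots,Y_p$, $U_1,\dots,U_p$, and one or two $\mathcal N(0,\sigma^2)$ roots. Let $\pi_i=\prod_{j\ne i}\operatorname{sign}(Y_j)$, and let $e_1=1$ and $e_h=-1$ for $h\ge2$. For $l\in[p]$, the $l$-th relaxed model generates the variables in this order:
$$
\begin{aligned}
Y_i&=\text{an independent copy of }B\text{ with a uniformly random sign}&&(i\ne l),\\
U_l&=\pi_lA_l,\quad A_l\sim\mathcal N(1,4\sigma^2),\\
Y_l&=\tfrac{e_h}{4}\sin U_l+\sigma N_l,\\
U_i&=\pi_iA_i,\quad A_i\sim\tilde q_{|Y_i|}&&(i\ne l).
\end{aligned}\tag{1}
$$
One of the extra roots is the formal parent of each $Y_i$ with $i\ne l$.

Only $Y_l$ is shifted. However, the product of all the signs reveals the environment with high probability. The invariant nodes $U_i$ use this product to make *every* pair $(U_i,Y_i)$ look as if it obeyed the third line of (1).

**Theorem 2.** *Consider the regular models in $\mathcal C(d,\sigma,1)$ in which every noise variance equals $\sigma^2$ and exactly one node is shifted, with mechanism $\pm\frac14\sin(\cdot)$. For this class, $n^*\ge e^{c/\sigma^2}\log d$.*

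**Remark 1.** Dividing all variables by $\sigma$ gives unit noise variances and a $\frac14$-Lipschitz shifted mechanism with mean squared curvature of order $\sigma^2$. In these units, the cost is exponential in the inverse curvature margin.

### 3.2 Three shifts that cancel

Let $\kappa\ge2$ and $\tau=\kappa\sigma$. Choose any $\theta\in[\sigma,1]$, and set $\theta_1=0$ and $\theta_h=\theta$ for $h\ge2$. Consider
$$X=\tfrac12\theta_h+\tau N_0,\qquad Y_\pm=\tfrac14(X\pm\cos X)+\theta_h+\tau N_\pm .\tag{2}$$
All three nodes are shifted. In the log-density, the terms that involve both $x$ and $\theta_h$ cancel. Hence the conditional density $q_y=e^{V_y}$ of $X$ given $Y=(Y_+,Y_-)=y$ is the same in every environment. Up to a term that depends only on $y$,
$$\tau^2V_y(x)=-\tfrac9{16}x^2+\tfrac14(y_++y_-)x+\tfrac14(y_+-y_-)\cos x-\tfrac1{16}\cos^2x .\tag{3}$$

**Proposition 1.** *If invariant nodes may have arbitrary conditional densities, there are $d-2$ models with distinct shifted sets and the same law in each environment. In all of them the shifted nodes obey (2).*

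*Proof.* In model $l\in[d-2]$, let $(X_l,Y)$ obey (2), and draw the other $X_i$ independently from $q_Y$. The joint density is $p^h(y)\prod_iq_y(x_i)$ for every $l$. ∎

Requiring the invariant nodes to be nonlinear Gaussian ANMs restores identifiability, at the following cost.

**Theorem 3.** *Let $\kappa\ge2$. For the regular models in $\mathcal C(d,\sigma,\kappa)$ whose shifted nodes obey (2), we have $n^*\ge e^{c\lambda^2/\sigma^2}\log d$.*

**Remark 2.** All models in the proof have the same density ratios between environments, so knowing these ratios exactly does not help. For $\theta=\sigma$, the Kullback–Leibler divergence between environments is below one, so the bound is not caused by poor overlap.

### 3.3 Mechanisms with bounded derivatives

The invariant mechanisms behind Theorems 2 and 3 oscillate rapidly. In a dense graph, many parents can take the place of these oscillations.

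**Theorem 4.** *There is a constant $C_0$ such that the following holds for all large $d$. Let $\sigma=d^{-1/2}$. Consider the regular models in $\mathcal C(d,\sigma,2)$ with three shifted nodes, all $\sigma_j^h\in\{\sigma,2\sigma\}$, and all partial derivatives of orders one to three of every mechanism bounded by $d^{C_0}$. For this class, $e^{cd}\le n^*\le e^{Cd}$.*

Thus no estimator, without further assumptions, has a sample size polynomial in the dimension, the inverse noise variances and these derivative bounds.

## 4 On Attaining the Lower Bounds

The examples disguise a cause as a noisy effect of its own child. We show that such a disguise always leaves an error of at least $e^{-C\lambda^2/\sigma^2}$ (Lemma 4). Hence any two models that fit the data agree on the direction of every edge into a shifted node. Comparing their density ratios then shows that they have the same shifted set (Lemma 5). Both steps involve at most $2k$ variables.

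> **Algorithm 1** (Local minimum distance)
>
> **Input:** empirical laws $\widehat P^1,\dots,\widehat P^H$.
>
> 1. For $\mathcal M\in\mathcal C(d,\sigma,\kappa)$, let $D(\mathcal M)=\max_h\max_{|T|\le2k}\|P_T^h-\widehat P_T^h\|_\square$.
> 2. Return a set $\widehat S$ that minimizes $\inf\{D(\mathcal M):S(\mathcal M)=\widehat S\}$.

**Theorem 5.** *Let $\delta\in(0,1)$ and $n\ge e^{C\lambda^2/\sigma^2}\log(d/\delta)$. Under every $\mathcal M\in\mathcal C(d,\sigma,\kappa)$, Algorithm 1 returns $S(\mathcal M)$ with probability at least $1-\delta$.*

**Remark 3.** The invariant mechanisms in Theorem 5 may be linear or discontinuous and may have any number of parents. In particular, the full graph need not be identifiable.

## 5 Conclusion

Mechanism shifts in Gaussian ANMs can be located with a sample size that is logarithmic in $d$ and independent of the complexity of the invariant mechanisms. In this sense, direct estimation is possible. Its unavoidable cost is exponential in $\sigma^{-2}\log^2(e\kappa)$, and neither a single shift nor equal variances removes the exponential dependence on $\sigma^{-2}$.

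### 5.1 Limitations and future work

*Constants.* The exponents match only up to factors that depend on $(H,k,L)$. We have not determined whether the factor $\log^2\kappa$ can arise from fewer than three shifts.

*Typical instances.* The lower bounds use tuned models. They do not conflict with the good empirical performance reported in [1].

*Computation.* Algorithm 1 establishes the statistical rate. We do not claim that it can be implemented efficiently.

## Appendix A: Detailed Proofs

Symbols introduced inside a proof are local to that proof.

### A.1 Lemmas for the lower bounds

**Lemma 1 (Positive deconvolution).** *Let $e^V$ be a probability density on $\mathbb R$, with $V$ real on $\mathbb R$. Suppose that $V$ is holomorphic near the strip $|\operatorname{Im}z|\le\omega$, where $\omega\ge2\sigma$, and that $|V''|\le1/(2\sigma^2)$ on the strip. Define*
$$\xi(t)=t+\sigma^2V'(t),\qquad g(t)=V(t)+\tfrac{\sigma^2}2V'(t)^2,$$
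$$J(t)=\int_{-\omega/\sigma}^{\omega/\sigma}\varphi(v)\,e^{V(t+i\sigma v)-V(t)-i\sigma vV'(t)}\,dv,\qquad w=\xi'e^gJ .$$
*Then $\xi'\in[\frac12,\frac32]$, $J\in[0.4,1.5]$, and $w$ is integrable. If $\nu$ is the image under $\xi$ of the density proportional to $w$, then*
$$\sup_x\big|\log(\nu*\varphi_\sigma)(x)-V(x)\big|\le3e^{-\omega^2/(4\sigma^2)} .$$

*Proof.* Rescale so that $\sigma=1$. The bound on $\xi'$ is immediate. The exponent $r(v)$ in $J$ satisfies $r(-v)=\overline{r(v)}$ and $|r(v)|\le v^2/4$. So $J$ is real and $J\le\mathbb Ee^{N^2/4}=\sqrt2$. Since $\operatorname{Re}e^r\ge2-e^{|r|}$, also $J\ge2\Pr(|N|\le2)-\sqrt2>0.4$.

Let $\Psi_t(z)=V(z)+(z-\xi(t))^2/2$. Then $\Psi_t'(t)=0$, $\operatorname{Re}\Psi_t''\ge\frac12$, and $\Psi_t(t+iv)=g(t)-v^2/2+r(v)$. Fix $x\in\mathbb R$, and for $z=t+iv$ put
$$F(z)=\exp\big(\Psi_t(z)-\Psi_t(x)\big).$$
Then $F(x)=1$. Taylor expansion at $t$, vertically and horizontally, gives $|F(z)|\le e^{-v^2/4-(t-x)^2/4}$.

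The only non-holomorphic term in the exponent of $F$ is $-(z-x)\xi(t)$. Hence $\bar\partial F=-\frac12(z-x)\xi'(t)F$. The Cauchy–Pompeiu formula on rectangles exhausting the strip gives
$$1=\frac1{2\pi i}\int_{|v|=\omega}\frac{F(z)}{z-x}\,dz+\frac1{2\pi}\iint_{|v|\le\omega}\xi'(t)F(z)\,dv\,dt .$$
The first term has modulus at most $\frac{2}{\sqrt\pi\,\omega}e^{-\omega^2/4}\le\epsilon:=e^{-\omega^2/4}$. The second equals $e^{-V(x)}\int w(t)\varphi(x-\xi(t))\,dt$. So this last integral lies between $(1-\epsilon)e^{V(x)}$ and $(1+\epsilon)e^{V(x)}$. Integrating over $x$ gives $|\int w-1|\le\epsilon$. Finally, $\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon$ because $\epsilon\le1/e$. ∎

**Lemma 2 (Imitating a relaxed model).** *Fix a relaxed model, $n$ and $\eta>0$. There is a prior on models with the same graph, roots and shifted mechanisms, such that the prior-averaged law of the data is within $\eta$ of the relaxed law in total variation. Under this prior, each invariant non-root node has noise variance $\sigma^2$ and a smooth mechanism that is not affine in any parent.*

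*Proof.* Take a large integer $m$. For each invariant non-root node, cut the box $[-m,m]^{|\mathrm{PA}_j|}$ into dyadic cubes $Q$ of side $2^{-m}$. Let $\nu_Q$ be the Lebesgue average over $Q$ of the law of $\Xi_j$. Draw $\xi_Q\sim\nu_Q$ independently over cubes and nodes, and set $f_j=\sum_Q\xi_Q\chi_Q$. Here $\chi_Q$ is smooth, takes values in $[0,1]$, is supported in $Q$, and equals one on the concentric cube of side $(1-1/m)2^{-m}$. Almost surely $f_j$ is nonzero and compactly supported, so it is not affine in any coordinate.

Consider the intermediate relaxed model that draws $\Xi_j$ afresh from $\nu_Q$ whenever the parents lie in $Q$, and is unchanged outside the box. By Lebesgue differentiation and Fubini's theorem, its densities converge almost everywhere to those of the given model as $m\to\infty$. By Scheffé's lemma, the laws of the data converge in total variation.

The limiting law is absolutely continuous. Hence, with probability tending to one, the $nH$ parent vectors of each node fall in distinct cubes, at points where $\chi_Q=1$. Generate the data of the random ANM in topological order, revealing $\xi_Q$ when $Q$ is first visited. This couples it to the intermediate model so that the two agree on that event. ∎

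**Lemma 3.** *Consider $p\ge2$ relaxed models with laws $Q_l^h$ and distinct shifted sets. Suppose that, for all small $\eta$, their priors from Lemma 2 give mass at least $0.99$ to a class $\mathcal C$. If some laws $Q_0^h$ satisfy $\mathrm{KL}(Q_l^h\|Q_0^h)\le\epsilon$ for all $l,h$, then $n^*(\mathcal C)\ge c\,\epsilon^{-1}\log p$.*

*Proof.* An estimator that succeeds on $\mathcal C$ returns the $l$-th set under $Q_l$ with probability at least $0.66-\eta\ge3/5$. For some $l$, it returns that set under $Q_0$ with probability at most $1/p$. By data processing,
$$nH\epsilon\ge\mathrm{KL}\big(\mathrm{Ber}(3/5)\,\|\,\mathrm{Ber}(1/p)\big)\ge c\log p .\qquad∎$$

### A.2 Proof of Theorem 2

**The mixtures.** For $V=\log q_b$ we have
$$\sigma^2V''(z)=-\tfrac14-\tfrac b4\sin z-\tfrac1{16}\cos2z .$$
If $0\le b\le\frac12$ and $|\operatorname{Im}z|\le\frac12$, this has modulus at most $\frac14+\frac18\cosh\frac12+\frac1{16}\cosh1<\frac12$. For these $b$, Lemma 1 gives a mixture $\tilde q_b$ with $|\log(q_b/\tilde q_b)|\le3e^{-1/(16\sigma^2)}$. For $b>\frac12$, let $\tilde q_b$ be the $\mathcal N(1,4\sigma^2)$ density. With these choices, (1) is a relaxed model.

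For every real $b$, the log-ratio of $q_b$ to the $\mathcal N(1,4\sigma^2)$ density is at most $(|b|+1)/(2\sigma^2)$ in absolute value. Hence $\log(q_b/\tilde q_{|b|})\le(|b|+2)/\sigma^2$ for all $b$. Since $\Pr(B\notin(0,\frac12])\le Ce^{-c/\sigma^2}$, Cauchy–Schwarz gives
$$\mathbb E\,\mathrm{KL}(q_B\|\tilde q_{|B|})\le Ce^{-c/\sigma^2}.\tag{4}$$

**The reference law.** Under $Q_0^h$, let the $|Y_i|$ be independent copies of $|B|$. Independently, draw the product of the signs from the law of $e_h\operatorname{sign}(B)$, and draw the signs uniformly given their product. Set $U_i=\pi_iA_i$ with $A_i\sim\tilde q_{|Y_i|}$ for *all* $i$. The extra roots are independent of the rest.

Under $Q_l^h$ and $Q_0^h$, the vector $Y_{-l}$ has the same law, and so does $U_{-l}$ given all other variables. Given $Y_{-l}$, use the coordinates $A_l=\pi_lU_l$ and $B_l=e_h\pi_lY_l$.

- Under $Q_l^h$, the pair $(A_l,B_l)$ has the law of $(A,B)$.
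- Under $Q_0^h$, the modulus and sign of $B_l$ are independent, each with the same law as for $B$, and $A_l\sim\tilde q_{|B_l|}$.

The chain rule therefore gives
$$\mathrm{KL}(Q_l^h\|Q_0^h)=I\big(|B|;\operatorname{sign}B\big)+\mathbb E\,\mathrm{KL}(q_B\|\tilde q_{|B|})\le Ce^{-c/\sigma^2},$$
where we used (4) and bounded the mutual information by the entropy of $\operatorname{sign}B$.

**Membership in the class.** Here $\bar S=\{U_l,Y_l\}$. Assumptions 1–3 hold provided that $\mathbb EU_l^2\le200$ and $\Pr(\frac12\le|U_l|\le\frac32)\ge\frac12$, since $\frac1{32}\sin^2\frac12>\frac1{200}$.

In the construction of Lemma 2, each value of the mechanism of $U_l$ is a multiple, by a number in $[0,1]$, of a draw from a mixture of $\mathcal N(\pm1,3\sigma^2)$. So the prior mean of $\mathbb EU_l^2$ is at most $1+4\sigma^2$. The prior mean of $\Pr(|U_l|\notin[\frac12,\frac32])$ is at most $\Pr(|2\sigma N|>\frac12)+\eta$. By Markov's inequality, both conditions hold with prior probability at least $0.99$ for small $\sigma_0$ and $\eta$.

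Lemma 3 now gives $n^*\ge ce^{c/\sigma^2}\log d$. Decreasing $c$ and $\sigma_0$ removes the leading constant. ∎

### A.3 Proof of Theorem 3

System (2) satisfies Assumptions 1–3. For the curvature, note that
$$\mathbb E\cos^2X=\tfrac12+\tfrac12e^{-2\tau^2}\cos\theta_h\ge\tfrac12 .$$
The other conditions are immediate.

Write $D=y_+-y_-$. By (3),
$$\tau^2V_y''(z)=-\tfrac98-\tfrac D4\cos z+\tfrac18\cos2z .\tag{5}$$
Call $y$ *good* if $|D|\le\kappa^{3/2}/2$. For good $y$ and $|\operatorname{Im}z|\le\frac12\log\kappa$, the modulus of (5) is at most $(9+\kappa^2+\kappa)/8\le\kappa^2/2$. Lemma 1 gives $\tilde q_y=\nu_y*\varphi_\sigma$ with
$$|\log(q_y/\tilde q_y)|\le3\exp\!\big(-\log^2\kappa/(16\sigma^2)\big).\tag{6}$$
For other $y$, let $\tilde q_y$ be the Gaussian density obtained by dropping the trigonometric terms of (3). Its variance is $8\tau^2/9>\sigma^2$, and $\log(q_y/\tilde q_y)\le|D|/\sigma^2$.

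In every environment, $Y_+-Y_-=\frac12\cos X+\sqrt2\,\tau N$. If $Y$ is not good, then $\sqrt2\,\tau|N|>\kappa^{3/2}/4$. This has probability at most $2e^{-\kappa/(64\sigma^2)}$. Since $\kappa\ge\log^2\kappa\ge c\lambda^2$, Cauchy–Schwarz and (6) give
$$\mathbb E\,\mathrm{KL}(q_Y\|\tilde q_Y)\le Ce^{-c\lambda^2/\sigma^2}.\tag{7}$$

Take the variables $Y_+,Y_-,X_1,\dots,X_{d-2}$. In relaxed model $l$, let $(X_l,Y)$ obey (2), and draw the other $X_i$ from $\tilde q_Y$. Under $Q_0^h$, give $Y$ the same law and draw all $X_i$ from $\tilde q_Y$. Then $\mathrm{KL}(Q_l^h\|Q_0^h)$ equals the left side of (7). The priors of Lemma 2 are supported on the class, because $\bar S$ contains no invariant node. Lemma 3 completes the proof as before. ∎

### A.4 Proof of Theorem 4

The upper bound follows from Theorem 5. For the lower bound, use Section A.3 with $\kappa=2$. Let
$$\mathcal Y_0=\{|y_+-y_-|\le1,\ |y_++y_-|\le4\},\qquad\mathcal Y=\{|y_+-y_-|\le\sqrt2,\ |y_++y_-|\le5\}.$$
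Every $y\in\mathcal Y$ is good, and $\Pr(Y\notin\mathcal Y_0)\le Ce^{-cd}$.

**A smooth sampler for $\nu_y$.** Call a smooth function of $(y,t)\in\mathcal Y\times\mathbb R$ *moderate* if it and its partial derivatives up to order three are bounded by $(d(2+|t|))^C$. Drop the normalizing term in $V_y$, which does not affect $\nu_y$.

The functions $\xi,\xi',g$ of Lemma 1 are moderate by (3). So is $J$, by differentiating under the integral and using $|e^{r(v)}|\le e^{v^2/4}$. Since $\xi'$ and $J$ are bounded below, $\log w$ is moderate.

By (5), $\tau^2V_y''\le-\frac12$ on $\mathbb R$. So $V_y$ has a unique maximizer $t_y$, and $|t_y|\le C$ by (3). Since $g'=V_y'\xi'$ and $\tau\le\frac12$, we get
$$w(y,t')\le Ce^{-(t'-t)^2/2}\,w(y,t)\quad\text{whenever $t$ lies between $t_y$ and $t'$.}\tag{8}$$

Let $W_\pm(y,t)=\int_0^\infty w(y,t\pm u)\,du$ and $\Lambda=\log(W_-/W_+)$. Inequality (8) has three consequences.

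1. $\partial_t\Lambda=w/W_-+w/W_+\ge c$.
2. The zero of $\Lambda(y,\cdot)$, which is the median of the normalized $w(y,\cdot)$, is bounded by $C$.
3. The normalized restriction of $w(y,\cdot)$ to either half-line at $t$ has each fixed moment bounded polynomially in $|t|$. Indeed, with $t_1=\max(t,t_y)$, we have $w(y,t')\le Ce^{-(t'-t_1-1)^2/2}W_+(y,t)$ for $t'\ge t_1+1$. The other half-line is symmetric.

By the third fact and differentiation under the integral, the first derivatives of $\Lambda$, and those of orders two and three, obey the moderate bounds. Let $T(y,\cdot)$ be the inverse of $\Lambda(y,\cdot)$. The first two facts give $|T(y,v)|\le C(1+|v|)$, and implicit differentiation shows that $T$ is moderate.

Let $\ell=\log(\Phi/(1-\Phi))$, where $\Phi$ is the normal distribution function. By the usual Mills ratio bounds, $\ell$ and its first three derivatives grow polynomially. Therefore
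$$F(y,u)=\xi\big(y,T(y,\ell(u))\big)$$
is moderate and strictly increasing in $u$, and $F(y,N)\sim\nu_y$.

**The models.** Let $m=d-4$, and let $Z\sim\mathcal N(0,\sigma^2I_m)$ be a vector of invariant roots. Let $G$ be a centered Gaussian field on $\mathbb R^m$ with covariance $e^{-|z-z'|^2/2}$. Put
$$f(y,z)=\chi(y)\,\chi_0\!\big(|z|^2/(m\sigma^2)\big)\,F\big(y,G(z/\sigma)\big).$$
The fixed smooth cutoff $\chi$ equals one on $\mathcal Y_0$ and is supported in the interior of $\mathcal Y$. The cutoff $\chi_0$ equals one on $[0,4]$ and zero on $[9,\infty)$. In model $l\in\{1,2\}$, let $(X_l,Y)$ obey (2) and let $X_{3-l}=f(Y,Z)+\sigma N$.

Each partial derivative of $G$ of order at most three has variance at most $C$ and increments of standard deviation at most $C|z-z'|$. By Dudley's bound, its expected supremum over the ball of radius $3\sqrt m$ is $O(\sqrt{m\log m})$. By Gaussian concentration and a union bound, all these derivatives are bounded by $d$ on that ball with probability $1-o(1)$. Also, $f$ is almost surely nonzero and compactly supported. So, for a suitable $C_0$, both models belong to the class with probability $1-o(1)$.

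**The two data laws are close.** Let $n\le e^{c'd}$ with $c'$ small. By Gaussian and chi-squared tail bounds, with probability $1-o(1)$ all samples satisfy $Y\in\mathcal Y_0$ and $|Z|^2\le4m\sigma^2$, and all pairs of samples satisfy $|Z-Z'|^2\ge m\sigma^2$.

Given such samples, the $nH$ values $G(Z/\sigma)$ have unit variances and covariances at most $e^{-m/2}$. By the Gaussian divergence formula and Pinsker's inequality, their law is within $CnHe^{-m/2}=o(1)$ of that of independent standard normals.

Combining this with (6), the data are within $o(1)$ in total variation of data in which $Z$ is independent of the rest and $X_1,X_2$ are conditionally independent draws from $q_Y$. That law does not depend on $l$. So every estimator has worst-case success probability at most $\frac12+o(1)$. ∎

### A.5 Proof of Theorem 5

**Lemma 4 (Limit on reversing a nonlinear edge).** *Let $P,Q$ be laws of $(X,W,Y)$, where $X,Y$ are scalar and $(X,W)$ has at most $k$ coordinates. Suppose that:*

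- *Under $P$, we have $Y=f(X,W)+\tau N$, with $\tau\le\kappa\sigma$ and $N$ independent of $(X,W)$. The coordinates of $(X,W)$ have second moments at most $L$. The partial derivatives of $f$ of orders one to three are bounded by $L$, and $\mathbb E_P(\partial_x^2f)^2\ge1/L$.*
- *Under $Q$, we have $X=\Xi+\sigma N'$, with $N'$ independent of $(\Xi,W,Y)$.*

*Then $\|P-Q\|_\square\ge e^{-C\lambda^2/\sigma^2}$.*

The proof builds a statistic whose mean under $P$ measures a high power of a second difference of $f$. Under $Q$, this mean is an entire function of the step size. Its growth bounds force it to be too small.

*Proof.* Let $K$ be a large constant, fixed at the end. In this proof, $c$ and $C$ do not depend on $K$.

**Step 1: Localization.** Let $c_0=(2L)^{-1/2}$. Then $P(|\partial_x^2f|\ge c_0)\ge1/(2L^3)$. By Chebyshev's inequality, at least half of this bound is attained inside a fixed bounded cube. Divide that cube into cubes of side at most $K^{-2}$. We obtain a point at which $|\partial_x^2f|\ge c_0$, and a cube $I\times J$ of half-side $K^{-2}$ centered there, with
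$$P\big((X,W)\in I\times J\big)\ge cK^{-2k}.$$
Translate all variables so that this point is the origin and $f(0,0)=0$. Put $\Delta(s)=f(s,0)+f(-s,0)$ and $s_0=c_0/(2L)\le\frac12$. The derivative bounds give
$$|\Delta(s)|\le\min(Ls^2,2L|s|),\qquad|\Delta(s_0)|\ge c_0s_0^2/2=:2c_1 .\tag{9}$$

**Step 2: The statistic.** Let $R$ be an even integer in $[K^4\lambda/\sigma^2,\,2K^4\lambda/\sigma^2]$, and let $B=K^3\kappa^2$. Since $1\le\lambda\le\kappa\le e^\lambda$,
$$\tau\sqrt{2R}\le B\le K^3e^{2\lambda},\qquad B^2/\tau^2\ge K^2\lambda R/2 .$$
The Hermite polynomial $\mathrm{He}(y)=\mathbb E(y+i\sqrt2\,\tau N)^R$ satisfies
$$\mathbb E\,\mathrm{He}(a+\sqrt2\,\tau N)=a^R,\qquad|\mathrm{He}(y)|\le(|y|+B)^R .$$
For $\mu\in\{P,Q\}$, take two independent samples from $\mu$. For real $s$, define
$$E_s=\{X_1\in I+s,\ X_2\in I-s,\ W_1,W_2\in J\},$$
$$G_\mu(s)=\mathbb E_\mu\big[\mathrm{He}(Y_1+Y_2)\,\mathbf 1\{|Y_1|,|Y_2|\le B\}\,\mathbf 1_{E_s}\big].$$

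Let $\epsilon=\|P-Q\|_\square$. On an interval, a polynomial of degree $R$ has total variation at most $2R$ times its supremum norm. Replacing the law of one sample at a time and integrating by parts in $y$ gives $|G_P-G_Q|\le2(2R+1)(3B)^R\epsilon$.

Suppose, for a contradiction, that
$$2(2R+1)(3B)^R\epsilon\le K^{-2R}.\tag{10}$$
For fixed $K$, the failure of (10) gives the lemma, because $R\log(3BK^2)=O(\lambda^2/\sigma^2)$.

**Step 3: Bounds on the real line.** Let $|s|\le B/(4L)$. On $E_s$ we have $|f(X_i,W_i)|\le B/2$. So under $P$ the truncation matters only if some $|\tau N_i|>B/2$. By Cauchy–Schwarz, removing it changes $G_P(s)$ by at most
$$2(4B)^Re^{-B^2/(16\tau^2)}\le2(4B)^Re^{-K^2\lambda R/32}\le K^{-2R}$$
for large $K$. Thus
$$\Big|G_Q(s)-\mathbb E_P\big[(f(X_1,W_1)+f(X_2,W_2))^R\,\mathbf 1_{E_s}\big]\Big|\le2K^{-2R}.\tag{11}$$
On $E_s$, the sum in (11) is within $CK^{-2}$ of $\Delta(s)$. For $|s|>B/(4L)$ we use instead $|G_Q(s)|\le(3B)^R\le(12L|s|)^R$. Together with (9), this gives
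$$|G_Q(s)|\le(CK^{-2})^R\ \text{ on }[-1/K,1/K],\qquad|G_Q(s)|\le(C(1+|s|))^R\ \text{ on }\mathbb R .\tag{12}$$

**Step 4: Bounds in the complex plane.** Integrating out $N_1',N_2'$ replaces the two conditions on $X_1,X_2$ by the factors $\int_I\varphi_\sigma(x\pm s-\Xi_i)\,dx$. Hence $G_Q$ extends to an entire function with
$$|G_Q(s)|\le(3B)^Re^{(\operatorname{Im}s)^2/\sigma^2}.$$

The function $G_Q(s)/(s+i)^R$ is bounded and holomorphic on the strip $0\le\operatorname{Im}s\le K^2\lambda$. Its modulus is at most $C^R$ on the lower edge, by (12), and at most $(3Be^\lambda)^R$ on the upper edge. By the three-lines theorem, for $0\le\operatorname{Im}s\le K$ its modulus is at most
$$C^R\big(3K^3e^{3\lambda}\big)^{R/(K\lambda)}\le(C')^R .$$
Since $G_Q$ is real on $\mathbb R$, we conclude that $|G_Q(s)|\le(CK)^R$ on the disk $|s|\le K$.

Now substitute $s=(\zeta+\zeta^{-1})/(2K)$. The circle $|\zeta|=1$ maps onto $[-1/K,1/K]$, and the circle $|\zeta|=K^2$ maps into that disk. By the three-circles theorem, on the image of $|\zeta|=K$ we have
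$$|G_Q|\le\big((CK^{-2})^R(CK)^R\big)^{1/2}.$$
This image is an ellipse enclosing $[-\frac12,\frac12]$. The maximum principle gives
$$|G_Q(s_0)|\le(CK^{-1/2})^R.\tag{13}$$

**Step 5: The contradiction.** We have $\int\varphi_\sigma(u)^2/\varphi_\sigma(u+s)\,du=e^{s^2/\sigma^2}$. So Cauchy–Schwarz gives
$$Q\big((I\pm s_0)\times J\big)\ge e^{-s_0^2/\sigma^2}\,Q(I\times J)^2 .$$
For large $K$, we have $Q(I\times J)\ge cK^{-2k}-\epsilon\ge e^{-R}$. Therefore $P((I\pm s_0)\times J)\ge e^{-3R}-\epsilon\ge e^{-4R}$. Since $R$ is even, (9) and (11) give
$$G_Q(s_0)\ge(c_1e^{-8})^R-2K^{-2R}.$$
This contradicts (13) once $K$ is large enough in terms of $k$ and $L$. ∎

**Lemma 5 (Local separation).** *There is a constant $C_1$ with the following property. Let $\mathcal M,\mathcal M'\in\mathcal C(d,\sigma,\kappa)$ and $T=\bar S\cup\bar S'$. If $\|P_T^h-P_T'^h\|_\square\le\epsilon:=e^{-C_1\lambda^2/\sigma^2}$ for all $h$, then $S=S'$.*

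*Proof.* Fix a topological order for each model. The constants $C$ below do not depend on $C_1$.

**Step 1: In both orders, every shifted node of either model follows its parents.** Suppose that $j\in S$ does not follow all of $\mathrm{PA}_j^h$ in the order of $\mathcal M'$. Let $u$ be the last of these parents in that order. Under $P'^h$, the noise of $X_u$ is independent of $X_j$ and of the other parents, and it has variance at least $\sigma^2$. So Lemma 4 applies with $X=X_u$ and $Y=X_j$. This contradicts the hypothesis for large $C_1$. The case $j\in S'$ is symmetric.

**Step 2: Lipschitz tests.** Each coordinate in $T$ has second moment at most $L$ in at least one of the models. By Chebyshev's inequality and the hypothesis, there is a constant $r$ such that $\|X_T\|_\infty\le r-1$ has probability at least $1-1/(4L)$ under every $P^h$ and $P'^h$. Put
$$\mathcal B=[-r,r]^T,\qquad\Gamma=e^{1/\sigma^2},\qquad\delta=\epsilon^{1/(2k+1)} .$$

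Let $g$ be a function of some coordinates in $T$ that vanishes unless they all lie in $[-r-1,r+1]$. Suppose that its supremum norm and Lipschitz constant are at most $\Gamma^C$. Approximating $g$ by a constant on each cube of a grid of mesh $\delta$ gives
$$|\mathbb E_{P^h}g-\mathbb E_{P'^h}g|\le\Gamma^{C'}\delta .\tag{14}$$

For $i\in S$, let $p_i^h$ be the conditional density of $X_i$ given its parents. Define $p_i'^h$ likewise for $i\in S'$. On $[-r-1,r+1]^T$, these functions take values in $[\Gamma^{-C},\Gamma^C]$ and are $\Gamma^C$-Lipschitz.

Suppose that $S\ne S'$. Let $j$ be the last element of $S\triangle S'$ in the order of $\mathcal M$. Let $(h,h')$ be its pair from Assumption 3(b), in the model where it is shifted. Write $u\approx v$ if $\mathbb E_{P^h}[\mathbf 1_{\mathcal B}(u-v)^2]\le\Gamma^C\delta$.

**Step 3: The density ratios agree.** Let $\rho=dP^{h'}/dP^h=\prod_{i\in S}p_i^{h'}/p_i^h$, and define $\rho'$ likewise. Take $g=\chi\,(\rho-\rho')$, where $\chi\ge0$ is a Lipschitz cutoff that equals one on $\mathcal B$ and is supported in $[-r-1,r+1]^T$. We have
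$$\mathbb E_{P^h}[\rho g]=\mathbb E_{P^{h'}}g,\qquad\mathbb E_{P'^{h'}}g=\mathbb E_{P'^h}[\rho'g].$$
Applying (14) to $g$ and to $\rho'g$ gives $\mathbb E_{P^h}[\chi(\rho-\rho')^2]\le\Gamma^C\delta$. Hence $\log\rho\approx\log\rho'$.

**Step 4: The common factors agree.** Let $i\in S\cap S'$ and $e\in\{h,h'\}$. By Step 1, the union $A$ of the two parent sets of $i$ precedes $i$ in both orders. So the conditional density of $X_i$ given $X_A$ is $p=p_i^e$ under $P^e$ and $p'=p_i'^e$ under $P'^e$.

Take $g=\chi\,(p-p')$, with the analogous cutoff in the coordinates $A\cup\{i\}$. Apply (14) to $g$ and to $\int gp'\,dx_i$. This gives
$$\mathbb E_{P^e}\int\chi\,(p-p')^2\,dx_i\le\Gamma^C\delta .$$
Since $p\le\Gamma^C$, we get $\mathbb E_{P^e}[\mathbf 1_{\mathcal B}(p-p')^2]\le\Gamma^C\delta$. If $e=h'$, we pass to $P^h$ by using $\rho\ge\Gamma^{-C}$ on $\mathcal B$. In either case, $\log p_i^e\approx\log p_i'^e$.

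Cancelling these factors in Step 3 leaves
$$Z:=\sum_{i\in S\setminus S'}\log\frac{p_i^{h'}}{p_i^h}-\sum_{i\in S'\setminus S}\log\frac{p_i'^{h'}}{p_i'^h}\ \approx\ 0 .\tag{15}$$

**Step 5: The last factor cannot cancel.** By Step 1 and the choice of $j$, every variable in $Z$ other than $x_j$ precedes $j$ in the order of $\mathcal M$. Moreover, $x_j$ occurs only in the term indexed by $j$.

Let $(f_1,\tau_1)$ and $(f_2,\tau_2)$ be the functions and noise levels in that term, for environments $h$ and $h'$. Then $Z=\alpha x_j^2+\beta x_j+\gamma$, where the coefficients depend only on predecessors of $j$ and
$$|\alpha|=\tfrac12|\tau_1^{-2}-\tau_2^{-2}|,\qquad|\beta|=|f_2\tau_2^{-2}-f_1\tau_1^{-2}| .$$
Since $\tau_1,\tau_2\le1$ and $f_1$ is bounded on $\mathcal B$, we have on $\mathcal B$
$$\Delta:=|f_1-f_2|+|\tau_1-\tau_2|\le C(|\alpha|+|\beta|).$$

Let $E=\mathcal B\cap\{\Delta\ge\sigma/(2L)\}$. We claim that $P^h(E)\ge1/(2L)$. If $j\in S$, this follows from Assumption 3(b) and the choice of $r$. If $j\in S'$, apply (14) to a Lipschitz function lying between the indicator of $\{\|x_T\|_\infty\le r-1,\ \Delta\ge\sigma/L\}$ and that of $E$, and take $C_1$ large.

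For any nonconstant quadratic,
$$\mathrm{Leb}\{|x|\le r:\ |\alpha x^2+\beta x+\gamma|\le t\}\le C\sqrt{t/(|\alpha|+|\beta|)} .$$
Indeed, if this set has measure $a>0$, it contains three points at mutual distance at least $a/2$. Lagrange interpolation at these points gives $|\alpha|+|\beta|\le Ct/a^2$.

Under $P^h$, the conditional density of $X_j$ given its predecessors is at most $1/\sigma$. Hence $P^h(E,\ |Z|\le t)\le\Gamma^C\sqrt t$. By (15), also $P^h(E,\ |Z|>t)\le\Gamma^C\delta/t^2$. Taking $t=\delta^{2/5}$ yields
$$1/(2L)\le\Gamma^C\delta^{1/5},$$
which is false for large $C_1$. ∎

*Proof of Theorem 5.* Let $\epsilon$ be as in Lemma 5. Boxes in dimension at most $2k$ have VC dimension at most $4k$. Apply the uniform deviation bound for VC classes, and take a union bound over the at most $H(d+1)^{2k}$ marginals. If $n\ge C\epsilon^{-2}\log(d/\delta)$, the true model satisfies $D(\mathcal M)\le\epsilon/3$ with probability at least $1-\delta$.

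On this event, Lemma 5 and the triangle inequality give $D(\mathcal M')\ge2\epsilon/3$ for every model $\mathcal M'$ in the class with a different shifted set. So Algorithm 1 returns $S(\mathcal M)$. ∎
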